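# The price of dominating the sample covariance matrix under quadratic loss in high and low dimensions

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H12, 62C15, 62C20

**Keywords:** Elliptically symmetric distributions, High-dimensional statistics, Oracle inequalities, Quadratic loss, Stein–Haff type identities

## Abstract

A $p\times p$ scale matrix $\Sigma$ is estimated under the loss $\mathrm{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2$, the sample covariance matrix $S$ having $m$ degrees of freedom. We ask how much accuracy an arbitrary nonnegative definite estimator must give up in order to dominate the best multiple of $S$ at every parameter value. Suppose that the noise is normal. When $p>m$, domination confines an estimator to the column space of $S$, which forces a loss of $p-m$. Apart from this, if $p\wedge m\ge2$ and $p/m$ is bounded away from one, the risk can be kept up to a factor $1+\eta$ and an additive term of order $(p\wedge m)/(p\vee m)$, times a logarithm. For $m\ge p\to\infty$ we find the worst-case cost exactly: it is the fraction $2\Phi(p^{-1}\log m)-1+o(1)$ of the risk of the best multiple of $S$, where $\Phi$ is the standard normal distribution function. In this setting, domination is therefore asymptotically free if and only if $\log m=o(p)$. For scale equivariant estimators based on the residuals, the finite-sample result extends to every elliptical density with finite fourth moments. The dominating estimators come from a minimax argument and are not given in closed form.

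## 1. Introduction

Consider the additive model $Y=M+\mathcal E$, where the $n\times p$ mean $M$ has a known column space of dimension $q$ and the noise $\mathcal E$ is elliptically symmetric with an invertible scale matrix $\Sigma$. Put $m=n-q$. After an orthogonal transformation (see [12]), one observes a $q\times p$ matrix $Z$ and an $m\times p$ matrix $U$ with density

$$|\Sigma|^{-n/2}f\big[\mathrm{tr}\{(z-\theta)\Sigma^{-1}(z-\theta)^\top\}+\mathrm{tr}\{\Sigma^{-1}u^\top u\}\big].\tag{1}$$

An estimator is any measurable symmetric matrix function of $(Z,U)$. Its risk $R(\hat\Sigma)$, a function of $(\theta,\Sigma)$, is the expectation of

$$L(\Sigma,\hat\Sigma)=\mathrm{tr}(\hat\Sigma\Sigma^{-1}-I_p)^2.\tag{2}$$

Except in Section 3, the density (1) is normal. The best multiple of $S=U^\top U$ is then $a_0S$, with $a_0=1/(p+m+1)$. We call an estimator *improved* if its risk nowhere exceeds $R(a_0S)$.

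Improved estimators have been found one family at a time. For invertible $S$, James and Stein [16] introduced triangular estimators, which Selliah [23] adapted to the loss (2), and Haff [13] gave empirical Bayes estimators. Konno [17] and Chételat and Wells [7] treated singular cases. Under Stein's loss, Kubokawa and Srivastava [18] proved robustness to elliptical noise, and Tsukuma and Kubokawa [24] unified high and low dimensions. Haddouche, Fourdrinier and Mezoued [12] did both under (2), for a subclass of the densities (1). They considered estimators of the form

$$a_0\{S+SS^+G(Z,S)\},\tag{3}$$

where $S^+$ is the Moore–Penrose inverse, and gave a differential inequality on $G$ which is sufficient for improvement. They also asked for improved estimators that are not orthogonally invariant when $S$ is singular.

The estimators used in high dimensions come from another literature, for instance banding and tapering [4, 6] or nonlinear shrinkage [19]. They can be far more accurate than $a_0S$, but their guarantees are asymptotic or require assumptions on $\Sigma$. Our objective is to decide whether one has to choose between the two kinds of guarantee. Given any nonnegative definite estimator, is there an improved estimator which is nearly as good at every parameter value?

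Questions of this type go back to Hodges and Lehmann [15]. For a normal mean, George [10] built minimax estimators that shrink toward several fixed targets. Estimators computed from the same normal data can also be combined when they are projections, affine maps or Lipschitz maps; see Leung and Barron [20], Bellec [2], and Bellec and Zhang [3]. Like [12], these constructions rely on Stein's identity and need derivatives of the estimators. We instead apply Stein–Haff type identities to Bayes rules, so that the given estimator only has to be measurable. The main difficulty, already stressed in [12], is that $\Sigma^{-1}$ appears twice in (2). We deal with it by an identity for two posterior draws.

Section 2 states the main results and derives the upper bounds from an inequality for Bayes risks. Section 3 treats elliptical noise, Section 4 gives examples and Section 5 concludes. The remaining proofs are in the Appendix.

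## 2. Improved estimators

Throughout,

$$r=p\wedge m\ge2,\qquad N=p\vee m,\qquad R_0=\frac{r(r+1)}{p+m+1},$$

so that $R(a_0S)=p(p+1)/(p+m+1)=p-r+R_0$. The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$.

### 2.1. The column space of $S$

The range restriction in (3) cannot be avoided. See Appendix A.1 for the proof.

**Proposition 2.1.** *If $p>m$ and $\hat\Sigma$ has bounded risk, then $\hat\Sigma=SS^+\hat\Sigma$ almost surely. In particular, every improved estimator has loss at least $p-m$.*

Let $Q$ be a $p\times r$ orthonormal basis of the column space of $S$. For $\hat\Sigma\ge0$, define the shorted matrix [1]

$$\hat\Sigma^\circ=\lim_{s\downarrow0}Q\{Q^\top(\hat\Sigma+sI_p)^{-1}Q\}^{-1}Q^\top,\qquad \bar R(\hat\Sigma)=R(\hat\Sigma^\circ)-(p-r).$$

We have $\hat\Sigma^\circ=\hat\Sigma$ whenever $\hat\Sigma=SS^+\hat\Sigma$, and hence always when $p\le m$. In general,

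$$0\le\bar R(\hat\Sigma)\le R(\hat\Sigma).\tag{4}$$

To see this, let $\hat\Sigma>0$ and let $l_1\ge\dots\ge l_p$ be the eigenvalues of $\hat\Sigma\Sigma^{-1}$. By the Courant–Fischer theorem, the nonzero eigenvalues of $\hat\Sigma^\circ\Sigma^{-1}$ satisfy $l_i\ge l_i^\circ\ge l_{i+p-r}$. Treating those above and below one separately gives $\sum(l_i^\circ-1)^2\le\sum(l_i-1)^2$. The singular case follows by a limit.

### 2.2. The main results

**Theorem 2.1.** *Assume normal noise. There is an absolute constant $c_0>0$ and, for each $\varepsilon>0$, a constant $C$ with the following property. Let $N\ge(1+\varepsilon)r$ and $0<\eta\le1$. For every nonnegative definite estimator $\hat\Sigma$, there is a nonnegative definite estimator $\hat\Sigma^*$ of the form (3) such that, for all $(\theta,\Sigma)$,*

$$R(\hat\Sigma^*)\le R(a_0S)-c_0\frac{r^3}{N^2}\tag{5}$$

*and*

$$R(\hat\Sigma^*)\le p-r+(1+\eta)\bar R(\hat\Sigma)+\frac{C}{\eta}\,\frac rN\,\log\frac{2+N/r^2}{\eta}.\tag{6}$$

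For fixed $\eta$ and $N\le r^2$, the last term of (6) is $O(R_0/r)$.

To measure the worst case, define the *price of domination*

$$\Pi(p,m)=\sup_{\hat\Sigma\ge0}\ \inf_{\hat\Sigma^*\text{ improved}}\ \sup_{\theta,\Sigma}\ \frac{R(\hat\Sigma^*)-R(\hat\Sigma^\circ)}{R_0}.$$

Taking $\hat\Sigma^*=a_0S$ shows that $\Pi\le1$. Taking $\hat\Sigma=I_p$ and using Proposition 2.1 shows that $\Pi\ge0$.

**Theorem 2.2.** *Assume normal noise and let $p\wedge m\to\infty$.*

*(i) If $p\le m$, then*
$$\Pi(p,m)=2\Phi\Big(\frac{\log m}{p}\Big)-1+o(1).$$
*In particular, $\Pi(p,m)\to0$ if and only if $\log m=o(p)$.*

*(ii) If $p>m$, then $\Pi(p,m)\le2\Phi(m^{-1}\log p)-1+o(1)$.*

Theorem 2.2 allows $p/m\to1$. When $\log N=o(r)$, it says that every function $\min\{R(\hat\Sigma^\circ),R(a_0S)\}$ is matched by an improved estimator up to $o(R_0)$, uniformly in $\hat\Sigma\ge0$ and in the parameters. The lower bound in (i) is proved in Appendix A.5.

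### 2.3. A common form of the invertible and singular cases

An interchange of $p$ and $m$ is visible in the formulas of [12, 17, 24]. We use it in an exact conditional form.

Let $P$ be an $m\times r$ orthonormal basis of the column space of $U$. Choose $P$ and $Q$ as measurable functions of the subspaces they span, and write $U=\sqrt N\,Pg^\top Q^\top$ with $g\in GL_r$. Let $dg$ be Haar measure on $GL_r$. By the Blaschke–Petkantschin formula [22, Theorem 7.2.1], Lebesgue measure for $U$ is the product of $|\det g|^N dg$ and a measure on the subspaces. Hence, given $T=(Z,P,Q)$, the matrix $g$ has density

$$k(W)\propto|W|^{N/2}e^{-N\,\mathrm{tr}(W)/2},\qquad W=g^\top\Omega g,\tag{7}$$

with respect to $dg$, where $\Omega=Q^\top\Sigma^{-1}Q$. Also $NW$ has the Wishart distribution $\mathcal W_r(N,I)$, and

$$L(\Sigma,QgAg^\top Q^\top)=p-r+\ell(W,A),\qquad \ell(W,A)=\mathrm{tr}(AW-I)^2.\tag{8}$$

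We call (7), with parameter $\Omega>0$ and loss $\ell$, the *reduced model*. A *rule* is a symmetric matrix function $A(g)$, and its risk is denoted by $\mathcal R(A,\Omega)$. The estimator $a_0S$ corresponds to $A=a_0NI$, which has risk $R_0$.

The next lemma is a quantitative form of the improvement in [16, 23]. It is proved in Appendix A.1.

**Lemma 2.1.** *There is a nonnegative definite, triangular equivariant rule $A_T$ with constant risk $R_T\le R_0-2c_0r^3/N^2$, where $c_0>0$ is absolute.*

This uniform margin will pay for the occasions on which the given estimator is trusted by mistake.

### 2.4. An inequality for Bayes risks

**Proposition 2.2.** *Let $N\ge(1+\varepsilon)r$. In the reduced model, let $\pi=\pi_0+\pi_1$ be a finitely supported prior, split into two nonnegative measures, and let $\alpha$ be the mass of $\pi_1$. Let $A_1\ge0$ be a rule with $B=\int\mathcal R(A_1,\Omega)\,d\pi_1<\infty$. There are constants $K$ and $C$, depending only on $\varepsilon$, for which the following hold.*

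*(i) With $\delta=(r/N)\,\alpha\log(e/\alpha)$, some rule $0\le A\le KI$ satisfies*
$$\int\mathcal R(A,\Omega)\,d\pi\le(1-\alpha)R_T+B+C\big(\delta+\sqrt{\delta B}+N^{-3}\big).$$

*(ii) If $r\to\infty$ and $r^{-1}\log N\to t\in(0,\infty)$, some rule $0\le A\le KI$ satisfies*
$$\int\mathcal R(A,\Omega)\,d\pi\le(1-\alpha)R_T+B+\{2\Phi(t)-1+o(1)\}\alpha R_0+2R_0/N,$$
*where $o(1)$ does not depend on $\pi_0$, $\pi_1$ or $A_1$.*

The proof is in Appendices A.3 and A.4. The rules constructed there depend measurably on the support points and weights of the prior, and on $A_1$.

**Proof of Theorem 2.1.** For bounded $N$, the rule $A_T$ suffices once $C$ is large. So we may assume that $N$ is large.

For $0<\tau\le1$, concavity gives $\alpha\log(e/\alpha)\le\alpha\log(1/\tau)+\tau$. The bound in Proposition 2.2(i) is therefore at most

$$(1-\alpha)(R_T+z)+(1+\eta)B+\alpha(y+z),\tag{9}$$

where, for some $C_1=C_1(\varepsilon)$,

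$$y=\frac{C_1r}{\eta N}\log\frac1\tau,\qquad z=\frac{C_1r\tau}{\eta N}+\frac{C_1}{N^3}.$$

Take $\tau=\min\{1,c_0\eta r^2/(2C_1N)\}$. Then $z\le c_0r^3/N^2$, and $y+z$ is bounded by the last term of (6). Set

$$b_0=R_T+z,\qquad b_1(\theta,\Sigma)=(1+\eta)\bar R(\hat\Sigma)+y+z,\qquad b=b_0\wedge b_1.$$

Let $\mathcal C$ be the set of measurable $A(Z,U)$ with $0\le A\le KI$. Take a finitely supported prior on $(\theta,\Sigma)$, and let $\pi_1$ be its restriction to $\{b_1<b_0\}$. Conditionally on $T$, we are in the reduced model, and $\hat\Sigma^\circ=QgA_1g^\top Q^\top$ defines a rule $A_1\ge0$. The bound (9) is affine in $(\alpha,B)$, so it can be averaged over $T$. We obtain $A\in\mathcal C$ for which the prior mean of $E_{\theta,\Sigma}\,\ell(W,A)-b$ is nonpositive.

The set $\mathcal C$ is convex and weak* compact in $L^\infty$. Each map $A\mapsto E_{\theta,\Sigma}\,\ell(W,A)$ is convex, and is continuous on $\mathcal C$ for convergence in probability. It is thus weak* lower semicontinuous. The minimax theorem [9] now gives a single $A\in\mathcal C$ with $E_{\theta,\Sigma}\,\ell(W,A)\le b$ for all $(\theta,\Sigma)$.

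By (8), the estimator $QgAg^\top Q^\top$ satisfies (5) and (6). Average it over $U\mapsto OU$, with $O$ uniform on the orthogonal group. This does not increase the risk and yields a function of $(Z,S)$ of the form (3). $\square$

**Proof of the upper bounds in Theorem 2.2.** Passing to subsequences, assume that $r^{-1}\log N\to t\in[0,\infty]$. For $t=\infty$, use $\Pi\le1$.

For $0<t<\infty$, repeat the last proof with Proposition 2.2(ii), taking

$$b_0=R_T+2R_0/N,\qquad b_1=\bar R(\hat\Sigma)+\{2\Phi(t)-1+o(1)\}R_0.$$

Here $b_0<R_0$ for large $r$, because $R_0/N=o(r^3/N^2)$.

Let $t=0$ and fix small $\varepsilon$ and $\eta$. Only parameters with $R(\hat\Sigma^\circ)\le R(a_0S)$ matter. If $N\ge(1+\varepsilon)r$, then (6) gives $\Pi\le\eta+o(1)$.

Otherwise, keep $m'=\lfloor r/(1+\varepsilon)\rfloor$ rows of $U$ and treat the other rows as additional rows of $Z$. Apply Theorem 2.1 to $\hat\Sigma^\circ$ in this model. Both $p-m'$ and $m-m'$ are at most $2\varepsilon r+1$. The risk $p(p+1)/(p+m'+1)$ exceeds $R(a_0S)$ by at most $m-m'$, whereas the margin in (5) is at least an absolute constant times $r$. So the resulting estimator is improved when $\varepsilon$ is small and $r$ is large. By (4) and (6),

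$$R(\hat\Sigma^*)\le(1+\eta)R(\hat\Sigma^\circ)+2\varepsilon r+O(1).$$

Since $R_0\ge r/3$ here, letting $\varepsilon$ and $\eta$ tend to zero gives $\Pi\to0$. $\square$

## 3. Elliptically symmetric distributions

Let $R_f$ denote the risk under (1), and keep $R$ for the normal risk. Put $\varrho^2=\mathrm{tr}(U\Sigma^{-1}U^\top)$, assume that $E\varrho^4<\infty$, and set

$$c_f=(mp+2)\frac{E\varrho^2}{E\varrho^4},\qquad k_f=c_f\frac{E\varrho^2}{mp}\in\Big(0,1+\frac2{mp}\Big].$$

Call $\hat\Sigma$ *scale equivariant* if it depends on $U$ only and $\hat\Sigma(cU)=c^2\hat\Sigma(U)$ for $c>0$.

**Corollary 3.1.** *If $\hat\Sigma$ in Theorem 2.1 is scale equivariant, then $\hat\Sigma^*$ can be chosen scale equivariant. For every $f$ with $E\varrho^4<\infty$, the best multiple of $S$ is $c_fa_0S$, and $c_f\hat\Sigma^*$ has strictly smaller risk at every $\Sigma$. Moreover,*

$$R_f(c_f\hat\Sigma^*)\le R_f(c_f\hat\Sigma^\circ)+k_f\Big\{\eta\bar R(\hat\Sigma)+\frac{C}{\eta}\,\frac rN\log\frac{2+N/r^2}{\eta}\Big\}.$$

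**Proof.** Run the proof of Theorem 2.1 without $Z$. The bound $b$ is invariant under $\Sigma\mapsto c^2\Sigma$. Hence the compact convex set of solutions in $\mathcal C$ is stable under the commuting maps $A(U)\mapsto A(cU)$. The Markov–Kakutani theorem gives a common fixed point, which has an exactly invariant version by Fubini's theorem. The final averaging preserves scale equivariance.

The direction of $U\Sigma^{-1/2}$ is uniform on the sphere of $\mathbb R^{mp}$ and independent of $\varrho$. For a scale equivariant $\tilde\Sigma$, the quadratic and linear terms of (2) are $\varrho^4$ and $\varrho^2$ times functions of this direction. The normal moments of $\varrho^4$ and $\varrho^2$ are $mp(mp+2)$ and $mp$. Therefore

$$R_f(c_f\tilde\Sigma)-p=k_f\{R(\tilde\Sigma)-p\},$$

and all the assertions follow from (5) and (6). $\square$

The estimator $\hat\Sigma^*$ does not depend on $f$, and the restriction on the generating function imposed in [12] is not needed.

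## 4. Examples

Let the noise be normal and let $p/m\to y\in(0,\infty)\setminus\{1\}$, with $p\to\infty$. Then $R_0$ has order $p$, while the last term of (6), with $\eta=1$, is bounded. By Proposition 2.1, no improved estimator can reduce the risk of $a_0S$ by more than the fraction

$$\frac{R_0}{R(a_0S)}=\frac{r(r+1)}{p(p+1)}\longrightarrow\min(1,y^{-2}).\tag{10}$$

### 4.1. Diagonal scale matrices

The estimator $\mathrm{diag}(S)/(m+2)$ has risk $2p/(m+2)$ at every diagonal $\Sigma$, although its maximum risk is infinite. Theorem 2.1 gives an estimator that dominates $a_0S$ everywhere and has risk $p-r+O(1)$ uniformly over diagonal $\Sigma$. It thus attains the limit (10) on this class.

### 4.2. Bandable scale matrices

Suppose that the eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and that $|\Sigma_{ij}|\le C|i-j|^{-a-1}$ for $i\ne j$, with $a>0$. Banding $S/m$ at width $j$ gives a squared Frobenius risk $O\{p(j/m+j^{-2a-1})\}$; compare [6]. Taking the positive part does not increase this risk, which bounds $R$ up to a constant.

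Hence some estimator dominates $a_0S$ everywhere and has risk

$$p-r+O\big(p\,m^{-(2a+1)/(2a+2)}\big)$$

on this class. Again (10) is attained in the limit. Each of the three structures of $\Sigma$ simulated in [12] belongs to one of these two examples.

## 5. Conclusions and perspectives

When $\log N=o(r)$, the only first-order cost of dominating $a_0S$ under normal noise is the restriction to the column space of $S$. For $p\le m$ this range is exact, and beyond it the price follows a Gaussian profile.

Three questions remain. The estimator $\hat\Sigma^*$ is obtained by compactness, so a computable version with usable constants would be valuable. We do not know whether Theorem 2.2(ii) is sharp when $p$ is exponentially large in $m$. Finally, Corollary 3.1 concerns the matrix model (1) and does not cover independent non-normal rows.

## Appendix

### A.1. The range restriction and the triangular rule

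**Proof of Proposition 2.1.** Let $v$ be uniform on the unit sphere of $\mathbb R^p$, let $x\sim\mathcal N_q(0,I)$ be independent of $v$, and let $0<s<1$. Take $\Sigma=I-(1-s)vv^\top$ and $\theta=\sqrt{1-s}\,xv^\top$. Then $Z$ is standard normal and independent of $(v,U)$. Also

$$s^{-1/2}\|\hat\Sigma v\|\le\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\|\le\sqrt L+\sqrt p.$$

Denote by $\phi$ the standard normal density. Since the risk is bounded,

$$\int\phi(z,u)\int\|\hat\Sigma(z,u)v\|^2\,s^{-m/2}e^{-(1/s-1)\|uv\|^2/2}\,dv\,dz\,du=O(s).$$

Fix $u$ of rank $m$. As $s\to0$, the measure in the inner integral converges weakly to a positive multiple of the uniform measure on the unit sphere of $\ker u$. By Fatou's lemma, $\hat\Sigma(z,u)$ vanishes on $\ker u$ for almost all $(z,u)$. Symmetry gives $\hat\Sigma=SS^+\hat\Sigma$, so $\hat\Sigma\Sigma^{-1}$ has at least $p-m$ zero eigenvalues. $\square$

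**Proof of Lemma 2.1.** Write $Ngg^\top=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular, and define $A$ by $gAg^\top=\Gamma\,\mathrm{diag}(d)\,\Gamma^\top$. By equivariance and Bartlett's decomposition, its risk is the constant $d^\top\Xi d-2\sum n_id_i+r$, where

$$n_i=N+r+1-2i,\qquad \Xi_{ii}=n_i(n_i+2),\qquad \Xi_{ij}=n_{i\vee j}\quad(i\ne j).$$

At $d=a_0\mathbf 1$, the risk is $R_0$ and its gradient is $2a_0u$, with $u_i=(r-i)(N-i)-(i-1)n_i$. The row sums of $\Xi$ are at most $6N^2$. Hence the positive weights $d_i=a_0\{1-u_i/(6N^2)\}$ lower the risk by at least $a_0^2\|u\|^2/(6N^2)$. Finally, $a_0\ge1/(3N)$, and $u_i\ge rN/4$ for $i\le\max(1,r/8)$. $\square$

### A.2. Wishart calculations

From now on, $N\ge(1+\varepsilon)r$ and constants depend only on $\varepsilon$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly in everything but $\varepsilon$ and $j$. Fix $K\ge9$ with $K^{-1/2}<1-(1+\varepsilon)^{-1/2}$, and put

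$$\mathcal G=\{K^{-1}I\le W\le KI\},$$

$$\zeta=\|W-I\|^2-\frac{r+1}N\,\mathrm{tr}\,W,\qquad \zeta'=\|W-I\|^2-\frac{r(r+1)}N,\qquad \upsilon=|\zeta|+|\zeta'|.$$

**Lemma A.1.**

*(a) For each $j$, $E[(1+\|W\|_\infty)^j\,1_{\mathcal G^c}]$ is negligible.*

*(b) For $u\ge1$, $P\{\mathcal G,\ \upsilon>C(r\sqrt u+u)/N\}\le Ce^{-u}$. Also $E\upsilon^4\le C(r/N)^4$.*

*(c) If $r\to\infty$ and $\liminf r^{-1}\log N>0$, then $\xi=N\zeta/(2r)$ converges in law to $\mathcal N(0,1)$, and $N(\zeta-\zeta')\to0$ in probability.*

**Proof.** Write $W=X^\top X/N$, with $X$ a standard normal $N\times r$ matrix. With probability at least $1-2e^{-u^2/2}$, all singular values of $X$ lie within $\sqrt r+u$ of $\sqrt N$ [8, Theorem II.13]. This gives (a).

Let $W\wedge K$ be $W$ with its eigenvalues truncated at $K$, and put $\varphi(X)=\|W\wedge K-I\|$. The vector of singular values is a 1-Lipschitz function of $X$, so $\varphi$ is $2\sqrt{K/N}$-Lipschitz. Gaussian concentration [5] gives $\mathrm{Var}\,\varphi\le C/N$, and $|\varphi-E\varphi|\le C\sqrt{u/N}$ outside an event of probability $2e^{-u}$.

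Since $E\|W-I\|^2=r(r+1)/N$, part (a) shows that $(E\varphi)^2=r(r+1)/N+O(1/N)$. This proves the tail bound for $\zeta'$. The chi-square tail bound for $N\,\mathrm{tr}\,W\sim\chi^2_{Nr}$ handles $\zeta-\zeta'$, in both (b) and (c). Integrating the tail and using (a) gives the fourth moment.

For (c), write $NW=\Gamma\Gamma^\top$ by Bartlett's decomposition. Up to errors $O(r/\sqrt N)$ in $L^2$, the entries of $\sqrt N(W-I)$ are $\Gamma_{ij}$ for $i>j$, and $(\Gamma_{ii}^2-E\Gamma_{ii}^2)/\sqrt N$ on the diagonal. Thus

$$N\|W-I\|^2=2\chi^2_{r(r-1)/2}+2r+O_P(\sqrt r),$$

and the claim follows. $\square$

**Lemma A.2.** *Replacing a rule $A\ge0$ by $A\wedge K$ increases its risk by at most a negligible amount.*

**Proof.** Put $A'=A\wedge K$ and $V=A-A'\ge0$. Let $P_V$ be the projection on the range of $V$, so that $A'\ge KP_V$. On $\mathcal G$, the matrix $W_V=P_VWP_V$ satisfies $W_V\ge K^{-1}P_V$. By convexity,

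$$\ell(W,A)-\ell(W,A')\ge2\langle WA'W-W,V\rangle\ge2\langle KW_V^2-W_V,V\rangle\ge0.$$

Off $\mathcal G$, use $\ell(W,A')\le r(1+K\|W\|_\infty)^2$ and Lemma A.1(a). $\square$

### A.3. Stein–Haff type identities and proof of Proposition 2.2(i)

If $\alpha=1$, use $A_1\wedge K$. If $\alpha<N^{-4}$, use $A_T\wedge K$. Assume from now on that $N^{-4}\le\alpha<1$, and put $\Lambda=\log(e/\alpha)$.

Let $\rho_j(g)=\int k(W)\,d\pi_j$, and let $E_j$ be posterior expectation under $\pi_j$. Define

$$\rho=\rho_0+\rho_1,\qquad w=\frac{\rho_0}\rho,\qquad \kappa=\frac{\rho_0\rho_1}\rho,\qquad h=\log\frac{\rho_1}{\rho_0},\qquad \bar E=wE_0+(1-w)E_1,$$

$$\gamma=E_1W-E_0W,\qquad v_j=E_j\|W-E_jW\|^2,\qquad s^2=v_0+v_1+\|\gamma\|^2.$$

Integrals without an indicated measure are with respect to $dg$.

For symmetric $H$, let $\partial_H\varphi(g)$ be the derivative of $\varphi(ge^{xH/2})$ at $x=0$. Fix an orthonormal basis $(H_i)$ of the symmetric matrices. Write $\partial_i=\partial_{H_i}$ and $\mathrm{div}\,V=\sum_i\mathrm{tr}(H_i\,\partial_iV)$. Then

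$$\partial_HW=H\circ W:=\tfrac12(HW+WH),\qquad \partial_H\log k(W)=\tfrac N2\langle H,I-W\rangle,\qquad \partial_Hh=-\tfrac N2\langle H,\gamma\rangle.$$

Invariance of Haar measure gives $\int\mathrm{div}\,V=0$ whenever $V$ and its derivatives are integrable. This holds for all the fields below. Indeed, as $\pi$ has finite support, they and their derivatives are bounded by $\rho$ times a polynomial in $\|g\|$.

**Step 1: posterior means and variances.** Since $\sum H_i^2=\frac{r+1}2I$, we have $\mathrm{div}\,W=\frac{r+1}2\mathrm{tr}\,W$. Take $V=k(W)\psi(h)(W-I)$, where $\psi'$ is bounded and continuous, and integrate against $\pi_j$. This gives

$$\int\rho_j\,\psi'(h)\langle\gamma,E_jW-I\rangle=-\int\rho_j\,\psi(h)E_j\zeta,\qquad j=0,1.\tag{A.1}$$

We use $\psi_1(h)=\log(1+e^{-h})$ for $j=1$ and $\psi_0(h)=\log(1+e^h)$ for $j=0$. This is a Wishart counterpart of the relation between entropy and mean square error in [11]. We have

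$$\rho_0\psi_0'=-\rho_1\psi_1'=\kappa,\qquad \kappa\le\rho_j\psi_j.$$

Concavity of $\log^2(ex)$ on $[1,\infty)$ gives $\int\rho_1\psi_1^2\le\alpha\Lambda^2$. By the Cauchy–Schwarz inequality and Lemma A.1(b),

$$\int\rho_1\psi_1E_1\upsilon\le C\delta.\tag{A.2}$$

Next, $\int\rho_0\psi_0$ and $\int\rho_0\psi_0^2$ are at most $\alpha$, because $\log(1+x)$ and $\log^2(1+x)$ are at most $x$. Split $\upsilon$ at the level given by Lemma A.1(b) with $u=2\Lambda$. This level is exceeded with probability at most $C\alpha^2$, so the part above it has second moment at most $C\alpha(r/N)^2$. Hence

$$\int\rho_0\psi_0E_0\upsilon\le C\alpha\,\frac{r\sqrt\Lambda+\Lambda}N\le C\delta.\tag{A.3}$$

By (A.1), both integrals $\int\kappa\langle\gamma,E_jW-I\rangle$ are therefore $O(\delta)$. Now

$$\|\gamma\|^2=\langle\gamma,E_1W-I\rangle-\langle\gamma,E_0W-I\rangle,$$

$$v_0-v_1=E_0\zeta'-E_1\zeta'+\langle\gamma,E_1W-I\rangle+\langle\gamma,E_0W-I\rangle.$$

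It follows that $\int\kappa\|\gamma\|^2\le C\delta$ and $\int\kappa(v_0-v_1)\le C\delta$.

For $W,W'\in\mathcal G$, we have

$$\|W-W'\|\le K^2\|W^{-1}-W'^{-1}\|\le K^3\{\ell(W,A_1)^{1/2}+\ell(W',A_1)^{1/2}\}.$$

Applying this to two independent draws from the posterior under $\pi_1$ gives $\int\rho_1v_1\le CB$, up to a negligible term. Negligible terms are $O(\delta)$ because $\delta\ge N^{-5}$. We conclude that

$$\int\kappa\|\gamma\|^2\le C\delta,\qquad \int\kappa s^2\le C(B+\delta).\tag{A.4}$$

**Step 2: the rule.** On $\{0<A<KI\}$, define

$$J(A)=-N^{-6}\log\det\{4K^{-2}A(KI-A)\}\ge0,\qquad \ell_j(A)=E_j\ell(W,A)+J(A).$$

Let $A(g)$ minimize $w\ell_0+(1-w)\ell_1$. It is smooth, by the implicit function theorem. Both $\ell_j$ have Hessian at least $2\sigma$, where

$$\sigma=\frac{N^{-6}}{2K^2}+\min_j\min_{\|H\|=1}E_j\,\mathrm{tr}(HWHW).$$

Put $F=WAW-W$ and $D=E_1F-E_0F$. At $A(g)$, the gradients of $\ell_1$ and $\ell_0$ are $2wD$ and $-2(1-w)D$. Strong convexity gives

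$$\sum_j\rho_j\{\ell_j(A)-\min\ell_j\}\le\frac{\rho_1w^2+\rho_0(1-w)^2}{\sigma}\|D\|^2=\frac{\kappa\|D\|^2}\sigma.$$

To bound $\min\ell_j$, evaluate $\ell_j$ at $(1-N^{-6})A'+N^{-6}KI/2$, with $A'=A_T\wedge K$ for $j=0$ and $A'=A_1\wedge K$ for $j=1$. There $J\le6rN^{-6}\log N$. By convexity and Lemma A.2,

$$\int\mathcal R(A,\Omega)\,d\pi\le(1-\alpha)R_T+B+\int\frac{\kappa\|D\|^2}\sigma+CN^{-4}.\tag{A.5}$$

Let $\beta=\sum_jE_j[(1+\|W\|_\infty)^{20}1_{\mathcal G^c}]$. As $\kappa\le\rho_j$, the integral $\int\kappa\beta$ is negligible. Call $g$ *regular* if $\beta\le1/2$. At a regular point, $\sigma\ge1/(2K^2)$ and the posterior moments of $\|W\|_\infty$ up to order 20 are bounded.

At any other point, the integrands in (A.5) and in (A.6) below are at most $CN^C\kappa\beta$ in absolute value. This follows from Hölder's inequality and $\sigma\ge N^{-6}/(2K^2)$. Such points contribute negligibly, so the pointwise bounds that follow are stated for regular $g$.

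**Step 3: an identity for two posterior draws.** Let $W_0,W_1$ be independent draws from the two posteriors, and let $X=W_1-W_0$. Apply $\int\mathrm{div}\,V=0$ to

$$V=\frac{k(W_0)k(W_1)}\rho\,DXA,$$

and integrate against $\pi_0\otimes\pi_1$. The logarithmic derivative of the scalar factor in the direction $H$ is $\frac N2\langle H,I+\bar EW-W_0-W_1\rangle$. The cross terms in $\mathrm{tr}\{DXA(W_0+W_1)\}$ cancel by transposition, so its posterior mean is $\|D\|^2+\langle D,\gamma\rangle$. We obtain

$$\int\kappa\|D\|^2=\int\kappa\Big[\mathrm{tr}\{D\gamma A(I+\bar EW)\}-\langle D,\gamma\rangle+\frac2N(t_1+t_2+t_3)\Big],\tag{A.6}$$

where

$$t_1=\sum_i\mathrm{tr}\{H_i(\partial_iD)\gamma A\},\qquad t_2=\sum_i\mathrm{tr}\{H_iD(H_i\circ\gamma)A\},\qquad t_3=\sum_i\mathrm{tr}(H_iD\gamma\,\partial_iA).$$

We claim that the bracket in (A.6) is at most $Cs\|\gamma\|$. Observe first that

$$\|F(W)-F(W')\|\le C(1+\|W\|_\infty+\|W'\|_\infty)\|W-W'\|.\tag{A.7}$$

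Thus $\|D\|\le Cs$, which handles the first two terms. Also $\|D\|_\infty\le C$.

The other terms require two facts on linear maps $\mathcal T$ of the symmetric matrices. First, for any square matrices $M_1,M_2$,

$$\Big|\sum_i\mathrm{tr}\{H_iM_1\mathcal T(H_i)M_2\}\Big|\le\|\mathcal T\|\,\|M_1\|_1\|M_2\|_1,\tag{A.8}$$

where $\|\mathcal T\|$ is the operator norm for the Frobenius norm. Indeed, for $M_1=ab^\top$ and $M_2=cd^\top$, the sum equals $b^\top\mathcal T\{(ad^\top+da^\top)/2\}c$. The general case follows from the singular value decomposition.

Second, say that $\mathcal T$ is *of covariance type* if $\mathcal T(H)=E[V_1\langle V_2,H\rangle]$ for random symmetric matrices with $E[\|V_1\|\,\|V_2\|_\infty]\le Cs$. In that case

$$\Big\|\sum_iH_i\mathcal T(H_i)\Big\|=\|E[V_2V_1]\|\le Cs.\tag{A.9}$$

Composition on the left with a bounded linear map preserves this type. The maps

$$\mathcal T_j(H)=E_j[(F-E_jF)\langle W-E_jW,H\rangle],\qquad j=0,1,$$

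and their analogue $\bar{\mathcal T}$ under $\bar E$ are of covariance type. This follows from (A.7) and the Cauchy–Schwarz inequality, because all three posterior variances are at most $s^2$.

Put $\dot F_H=(H\circ W)AW+WA(H\circ W)-H\circ W$. Let $\mathcal K$ be the inverse of half the Hessian of $w\ell_0+(1-w)\ell_1$, so that $\|\mathcal K\|\le1/\sigma$. Differentiating the equation $2\bar EF+\nabla J(A)=0$ and the definition of $D$ gives

$$\partial_HA=\tfrac N2\mathcal K\bar{\mathcal T}(H)+\mathcal U(H),\qquad \mathcal U(H)=-\mathcal K\bar E\dot F_H,\qquad \|\mathcal U\|\le C,$$

$$\partial_HD=\tfrac N2\Big\{(E_1-E_0)\big[W\,\mathcal K\bar{\mathcal T}(H)\,W\big]-\mathcal T_1(H)+\mathcal T_0(H)\Big\}+(E_1-E_0)\big[\dot F_H+W\mathcal U(H)W\big].$$

All the maps multiplied by $N/2$ are of covariance type. By (A.9), they contribute at most $CNs\|\gamma\|$ to $t_1$ and $t_3$.

By (A.8), $t_2$ and the contribution of $\mathcal U$ to $t_3$ are at most $Cr\|D\|\,\|\gamma\|$. Here we use $\|M_1\|_1\le\sqrt r\|M_1\|$ and $\|M_1M_2\|_1\le\|M_1\|\,\|M_2\|$.

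The last part of $\partial_HD$ is a combination of a bounded number of terms $(E_1-E_0)[M_1(W)\mathcal T(H)M_2(W)]$. In each, $\mathcal T$ is the identity or $\mathcal U$, and $M_1,M_2$ are products of at most three factors $W$ and $A$. By (A.8), such a term contributes to $t_1$ at most $C$ times the posterior mean of

$$\|M_1(W_1)-M_1(W_0)\|_1\|M_2(W_1)\gamma A\|_1+\|M_1(W_0)\|_1\|\{M_2(W_1)-M_2(W_0)\}\gamma A\|_1.$$

This mean is at most $Crs\|\gamma\|$. Since $r\le N$, the claim is proved.

By (A.4), we now have $\int\kappa\|D\|^2\le C\sqrt{\delta(B+\delta)}$. Inserting this in (A.5) proves (i). $\square$

### A.4. Proof of Proposition 2.2(ii)

If $\alpha<1/N$, use $A_T\wedge K$, and if $\alpha=1$, use $A_1\wedge K$. Otherwise, use the rule of Step 2. By (A.5), it suffices to show that, along any sequence of priors with $1/N\le\alpha<1$,

$$\limsup\frac1{\alpha R_0}\int\frac{\kappa\|D\|^2}\sigma\le2\Phi(t)-1.$$

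Here $\Lambda=O(r)$ and $R_0\sim r^2/N$. By (A.4), $\int\kappa\|\gamma\|^2=O(\alpha R_0)$.

**Reduction to $\gamma$.** In the definition of $\beta$, replace $\mathcal G$ by $\{\|W-I\|_\infty\le N^{-2/5}\}$, whose complement has probability at most $2\exp(-cN^{1/5})$. Call $g$ regular if $\beta\le N^{-5}$. The other points still contribute negligibly.

At a regular point, $\sigma\ge1-o(1)$. Comparing the objective at $A$ and at $I$ gives $\|A-I\|\le C\sqrt rN^{-2/5}$. Expanding $F$ around $W=A=I$ then gives $\|D-\gamma\|\le C\sqrt rN^{-4/5}=o(\sqrt{R_0})$. As $\int\kappa\le\alpha$, we may replace $\|D\|^2/\sigma$ by $\|\gamma\|^2$.

**A limiting measure.** Let $\lambda_r$ be the image of $\kappa\|\gamma\|^2dg/(\alpha R_0)$ under $h/r$. Consider also the law of $(h/r,\xi)$ under the prior $\pi_1/\alpha$. Along a subsequence, $\lambda_r$ converges weakly on $[-\infty,\infty]$ to a finite measure $\lambda$, and $(h/r,\xi)$ converges in law to a pair $(x_\infty,\xi_\infty)$. By Lemma A.1(c), $\xi_\infty$ is standard normal. We have $x_\infty\ge-t$, because $P(h\le-x)\le e^{-x}/\alpha\le Ne^{-x}$. It remains to bound the mass of $\lambda$.

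Let $\chi\ge0$ be continuous on $[-\infty,\infty]$. Apply (A.1) for $j=0$, with $\psi'(h)=\psi_0'(h)\chi(h/r)$ and $\psi(-\infty)=0$. As $0\le\psi\le\psi_0\max\chi$, the first bound in (A.3) shows that both sides are $o(\alpha R_0)$. Therefore

$$\int\chi\,d\lambda_r=\frac1{\alpha R_0}\int\kappa\,\chi(h/r)\langle\gamma,E_1W-I\rangle+o(1).\tag{A.10}$$

We use (A.10) twice. First, $\kappa\le\rho_1$ and $\|W-I\|^2/R_0\to1$ in $L^1$. The Cauchy–Schwarz inequality thus gives $\int\chi\,d\lambda\le E\chi(x_\infty)$. In other words, $\lambda\le dG$, where $G$ is the distribution function of $x_\infty$.

Second, apply (A.1) for $j=1$, with $\psi(h)=\int_h^\infty\chi(x/r)(1+e^x)^{-1}dx$. The right side of (A.10) becomes $\{2+o(1)\}E[\xi\,\psi(h)/r]+o(1)$. Moreover,

$$\frac{\psi(h)}r=\int_{(h/r)\wedge0}^0\chi(x)\,dx+O(1/r).$$

This variable is bounded in $L^2$, since $\int\rho_1\psi_1^2\le\alpha\Lambda^2$, and $\xi$ is bounded in $L^4$. We can therefore pass to the limit:

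$$\int\chi\,d\lambda=2\int_{-t}^0\chi(x)\,E[\xi_\infty1\{x_\infty\le x\}]\,dx.$$

Let $\mathcal I=\phi\circ\Phi^{-1}$. The integral of a standard normal variable over an event of probability $u$ is at most $\mathcal I(u)$. So $\lambda$ is carried by $[-t,0]$ and has a density at most $2\mathcal I(G)$. In particular, $\int d\lambda/\mathcal I(G)\le2t$.

Since $\lambda$ has no atoms and $\lambda\le dG$, its image under $G$ is at most Lebesgue measure on $[0,1]$. With $c=\phi(t)$, the mass of $\lambda$ is thus at most

$$c\int\frac{d\lambda}{\mathcal I(G)}+\int_0^1\Big(1-\frac c{\mathcal I(u)}\Big)_+du\le2tc+\int_{-t}^t\{\phi(x)-c\}\,dx=2\Phi(t)-1.\qquad\square$$

### A.5. The lower bound in Theorem 2.2(i)

Let $p=r$, $m=N$ and $r^{-1}\log N\to t\in(0,\infty]$. The case $t=0$ follows from $\Pi\ge0$. The estimator that is hard to match will be the decoder of a random code. The argument borrows from channel resolvability [14] and channel dispersion [21].

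**Removing $Z$.** Let $\hat\Sigma^*$ be improved. Average it over an independent $Z\sim\mathcal N(0,jI)$, and over rotations of $U$. For $\Sigma\le jI$, this law of $Z$ is a mixture over $\theta$. So the risk of the average is at most $\sup_\theta R(\hat\Sigma^*)$ there.

The averages are bounded in $L^2$ under $\Sigma=I$. By Mazur's and Fatou's lemmas, a weak limit point as $j\to\infty$ satisfies the same risk bound for all $\Sigma$. As our $\hat\Sigma$ will depend on $S$ only, we may assume the same of $\hat\Sigma^*$.

**Improved estimators are usually close to a Bayes estimator.** Let $\pi$ be the prior $\Sigma^{-1}\sim\mathcal W_r(r+1,I)$, and put $N'=N+r+1$. The posterior law of $\Sigma^{-1}$ is $\mathcal W_r(N',(S+I)^{-1})$. For $\Omega\sim\mathcal W_r(N',I)$ and symmetric $H$,

$$E[\Omega H\Omega]=N'(N'+1)H+N'\,\mathrm{tr}(H)I.$$

Hence the Bayes estimator is $\hat\Sigma_\pi=(S+I)/(N'+r+1)$, with Bayes risk $r(r+1)/(N'+r+1)\ge(1-2r/N)R_0$. The same formula shows that the posterior loss of $\hat\Sigma^*$ exceeds that of $\hat\Sigma_\pi$ by at least $L(\hat\Sigma_\pi,\hat\Sigma^*)/4$. For any improved $\hat\Sigma^*$, Markov's inequality gives

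$$P_\pi(\mathcal B)\le8r^2/N,\qquad \mathcal B=\{L(\hat\Sigma_\pi,\hat\Sigma^*)>R_0/r\}.\tag{A.11}$$

We shall also use the elementary inequality, valid for $\Sigma'>0$,

$$\big|L(\Sigma,\Sigma'')^{1/2}-L(\Sigma,\Sigma')^{1/2}\big|\le\{1+L(\Sigma,\Sigma')^{1/2}\}L(\Sigma',\Sigma'')^{1/2}.\tag{A.12}$$

**A region where the prior is flat.** Let $\omega(dV)=|V|^{-(r+1)/2}dV$, which is invariant under congruence and inversion. With respect to $\omega$, the matrix $V=S/N$ has density $k(W)$, suitably normalized, where now $W=\Sigma^{-1/2}V\Sigma^{-1/2}$. By invariance, $\int k(W)\,\omega(d\Sigma)=1$ as well.

The prior has $\omega$-density $\pi(\Sigma)\propto|\Sigma|^{-(r+1)/2}\exp(-\mathrm{tr}\,\Sigma^{-1}/2)$. By Bartlett's decomposition, $\log\pi(\Sigma)$ has prior standard deviation at most $Cr^2$. By the Chebyshev and Markov inequalities, there is a number $y$ such that

$$\mathcal D=\{e^y\le\pi(\Sigma)<e^{y+1},\ \mathrm{tr}\,\Sigma^{-1}\le4r^2\}$$

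has prior probability at least $c/r^2$. Put $v=\omega(\mathcal D)$, $\nu=\omega|_{\mathcal D}/v$ and $\mathcal D'=\{\pi\ge e^{y-1}\}$. Then

$$\nu\le Cr^2\pi,\qquad \omega(\mathcal D')\le Cr^2v.\tag{A.13}$$

If $\Sigma\in\mathcal D$ and $\|W-I\|\le N^{-1/6}$, then $\log\pi(V)-\log\pi(\Sigma)=O(r^2N^{-1/6})$, so that $V\in\mathcal D'$ for large $r$.

Define $\iota(\Sigma,V)=\log\{vk(W)\}$. Its law under $\Sigma$ does not depend on $\Sigma$. Since $N\|W-I\|^3\to0$ in probability, a Taylor expansion and Lemma A.1(c) give a constant $\iota_0$ with

$$\iota=\iota_0-r\xi/2+o_P(1).\tag{A.14}$$

We need $\iota_0$ to be large. Let $\omega_a$ be the $\omega$-measure of $\{\|W-I\|\le N^{-a}\}$. By the above, $\omega_{1/6}\le\omega(\mathcal D')\le Cr^2v$. Also $\omega_{1/3}/\omega_{1/6}\le2N^{-r(r+1)/12}$. Hence

$$P(\iota\le\log N)\le P(\|W-I\|>N^{-1/3})+N\omega_{1/3}/v\to0.$$

By (A.14), $\iota_0\ge\log N$ for large $r$.

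**The code.** Fix $0<\eta<1$ and set

$$x_\pm=\iota_0\pm\tfrac12(1-\eta)\log N,\qquad n_0=\lfloor e^{\iota_0}N^{-1/2}\rfloor.$$

Draw $\Sigma_1,\dots,\Sigma_{n_0}$ independently from $\nu$, and let the true $\Sigma$ be uniform among them. For every $V$, Markov's inequality gives $\nu\{\Sigma':\iota(\Sigma',V)>x_-\}\le e^{-x_-}$. So the probability that some false codeword has $\iota>x_-$ has mean at most $N^{-\eta/2}$.

Let $\rho_\nu$ be the marginal density of $V$ under $\nu$. With $W_i=\Sigma_i^{-1/2}V\Sigma_i^{-1/2}$, put

$$\tilde\rho(V)=\frac1{n_0}\sum_ik(W_i)1\{\iota(\Sigma_i,V)\le x_+\},\qquad \Theta=\int_{\mathcal D'}\frac{\tilde\rho^{\,2}}{\rho_\nu}\,d\omega.$$

Independence of the codewords gives $E\tilde\rho^{\,2}\le\rho_\nu^2+e^{x_+}\rho_\nu/(vn_0)$. By (A.13), $E\Theta\le Cr^2N^{1-\eta/2}$. Fix a code for which both $\Theta$ and the false-codeword probability are at most three times these bounds.

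Let $\hat\Sigma$ be the first $\Sigma_i$ with $\iota(\Sigma_i,V)>x_-$ and $L(V,\Sigma_i)\le2R_0$. If there is none, let $\hat\Sigma=V$. Outside an event of probability $o(1)$, its loss is zero when $\iota>x_-$, and is $\|W-I\|^2$ otherwise. By (A.12) and Lemma A.1(b), $L(\Sigma,\hat\Sigma)/R_0$ is bounded in $L^2$. Therefore

$$\frac1{n_0}\sum_iR(\hat\Sigma)\big|_{\Sigma_i}\le R_0\{P(\iota\le x_-)+o(1)\}.\tag{A.15}$$

Now let $\hat\Sigma^*$ be any improved estimator. By (A.11), (A.13) and the Cauchy–Schwarz inequality,

$$P(\mathcal B,\ V\in\mathcal D',\ \iota\le x_+)\le\{P_\nu(\mathcal B)\,\Theta\}^{1/2}\le Cr^3N^{-\eta/4}\to0.$$

Uniformly on $\mathcal D$, we have $P(V\in\mathcal D')\to1$ and $L(\Sigma,\hat\Sigma_\pi)/R_0\to1$ in probability. By (A.12), the latter convergence also holds for $\hat\Sigma^*$ off $\mathcal B$. Thus, uniformly in $\hat\Sigma^*$,

$$\frac1{n_0}\sum_iR(\hat\Sigma^*)\big|_{\Sigma_i}\ge R_0\{P(\iota\le x_+)-o(1)\}.$$

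Subtracting (A.15) and using (A.14), we get

$$\liminf\Pi(p,m)\ge\lim P(x_-<\iota\le x_+)=2\Phi\{(1-\eta)t\}-1.$$

Letting $\eta\to0$ completes the proof. $\square$
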